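# The exact well-posedness threshold for a quasi-variational inequality in thermoforming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The thermoforming quasi-variational inequality (QVI) of Alphonse, Hintermüller and Rautenberg couples a membrane to a mould that expands when heated, the heat input being a function $g$ of the gap between the two. The smallness conditions used so far for this problem are replaced by an exact threshold $\lambda_*\in(0,\infty]$, given by a nonlinear eigenvalue problem. If $\mathrm{Lip}(g)<\lambda_*$, the solution is unique and Lipschitz in the data, and it is directionally differentiable whenever $g$ is. For every $g$ with $\mathrm{Lip}(g)>\lambda_*$, there is a smooth mould on which the membrane jumps under an increasing constant load. The threshold is infinite precisely when two linear operators have a common supersolution. This holds for superharmonic expansion coefficients of any size and fails for every bump function. For a non-concave boundary cut-off of width $\epsilon$, the threshold is shown to grow like $\epsilon^{-2/3}$, with an explicit constant.

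## 1 Introduction

In a QVI of obstacle type, the obstacle $\Phi(u)$ depends on the solution $u$. Such problems go back to Bensoussan and Lions [8]. When $\Phi$ is increasing, order methods produce solutions, but these need not be unique or depend continuously on the forcing term.

Alphonse, Hintermüller and Rautenberg [2] extended Mignot's differentiability theorem [17] to QVIs under a smallness condition on $\Phi'$, their assumption (A5), and named its removal as a goal. Wachsmuth [20] obtained uniqueness and differentiability in all directions under a weaker bound, which is optimal among abstract moving set problems. For a symmetric operator and its energy norm, it reads $\mathrm{Lip}(\Phi)<1$. Local conditions of this kind also underlie [3, 4]. Smallness can be traded for concavity of $\Phi$ [10, 14], which is not available in general in the model below.

We study the thermoforming model introduced in [2, §6], which has since become a test problem for algorithms [1, 12]. A load $f$ presses a membrane $u$ against a mould of initial shape $\Phi_0$. The mould has temperature $T$ and expands to $\Phi(u)=\Phi_0+\rho T$:

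$$
\begin{aligned}
&u\le \Phi(u),\qquad \langle Au-f,u-v\rangle\le 0\quad\forall v\in V:\ v\le\Phi(u),\\
&kT-\Delta T=g(\Phi(u)-u)\ \text{ in }\Omega,\qquad \partial_\nu T=0\ \text{ on }\partial\Omega .
\end{aligned}\tag{P}
$$

In [2], assumption (A5) is verified for (P) when

$$
\mathrm{Lip}(g)\,\|L\|_{\mathcal L(H^1(\Omega),V)}<\tfrac12\min(1,k),\qquad Lv:=\rho v. \tag{1.1}
$$

The analysis in [1] rests on contraction conditions. That paper also gives an example with several solutions, for a generalised model in which the argument of $g$ need not be the gap. A different membrane–mould model is treated in [5], and multiple steady states caused by gap-dependent heat transfer are well known for thermoelastic rods [7].

We ask for which material data $(\rho,k,g)$ the problem (P) is well posed for *every* mould and *every* load. As far as we know, no necessary condition has been given before, nor any result for arbitrarily steep $g$. Our answer has three ingredients.

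- The gap is a sublinear function of the obstacle and the load. Differences of solutions are therefore subsolutions of a single homogeneous equation, whose principal eigenvalue is the threshold.
- To show that the threshold is sharp for each fixed $g$, we truncate the eigenfunction's gap so that most of the free membrane lies where $g$ is steep.
- When there is no eigenvalue, a limit of supersolutions solves two linear inequalities at once. This turns unconditional uniqueness into a linear feasibility problem.

Describing a principal eigenvalue through the maximum principle and positive supersolutions is a classical idea: see [9, 19] for linear problems and [15, 18] for convex homogeneous ones. Our use of sub- and supersolutions follows [6]. The third ingredient has a finite dimensional analogue in the common copositive Lyapunov functions of [16].

### 1.1 Assumptions on the data and definition of the threshold

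Let $\Omega\subset\mathbb R^n$, $n\le5$, be a bounded Lipschitz domain, and set $H=L^2(\Omega)$ and $W=H^1(\Omega)\subset L^3(\Omega)$. For $k>0$, let $B=k-\Delta\colon W\to W^*$ be the Neumann operator. The following hypotheses stand throughout.

**(H1)** Either $V=H^1_0(\Omega)$ and $A=-\Delta$ (the clamped case), or $V=H^1(\Omega)$ and $A=-\Delta+I$. We set $\|v\|_V^2=\langle Av,v\rangle$.

**(H2)** $\rho\in L^\infty_+(\Omega)\setminus\{0\}$, and $v\mapsto\rho v$ is bounded from $W$ to $V$.

**(H3)** $g\colon\mathbb R\to[0,M]$ is non-increasing, $g(0)=M$ and $0<\ell:=\mathrm{Lip}(g)<\infty$.

The data $f\in V^*$ and $\Phi_0\in V$ are arbitrary. We write $v\gg w$ if $\operatorname{ess\,inf}(v-w)>0$.

For $v\in H$, the strongly monotone equation $BT=g(\Phi_0+\rho T-v)$ has a unique solution $T(v)\in W$, and $0\le T(v)\le M/k$. This defines $\Phi(v):=\Phi_0+\rho T(v)$. In particular, in a solution $(u,T)$ of (P) the membrane determines the temperature.

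**Remark 1.1.** In [2], $L\colon W\to V$ may be any bounded linear map that is locally increasing. Apart from $L=0$, this is the same as (H2). Indeed, with $\rho=L1$ we have $a\rho\le Lv\le b\rho$ on $\{a\le v\le b\}$ for all rational $a,b$, so $Lv=\rho v$. The bound $\|\rho^j\|_H=\|L^j1\|_H\le C^j$ then gives $\rho\in L^\infty(\Omega)$.

For $v\in V$, let $Rv$ be the least $h\in V$ with $h\ge v$ and $Ah\ge0$. In the clamped case this is the least superharmonic majorant of $v$. Put

$$D\tau:=R(\rho\tau)-\rho\tau\ \ge0\qquad(\tau\in W),$$

and consider the eigenvalue problem

$$
B\varphi=\lambda D\varphi,\qquad \varphi\in W\setminus\{0\},\quad\lambda>0. \tag{E}
$$

We show in Proposition 3.1 that (E) has at most one eigenvalue.

**Definition.** The *threshold* $\lambda_*$ is the eigenvalue of (E) if there is one, and $\lambda_*:=\infty$ otherwise.

The threshold does not involve $g$, $f$ or $\Phi_0$. Multiplying $\rho$ by $c>0$ divides $\lambda_*$ by $c$, so the size of $\rho$ has no bearing on whether $\lambda_*$ is finite.

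### 1.2 Examples

The following three examples are in the clamped case.

1. On the unit square, $\rho=c\sin(\pi x_1)\sin(\pi x_2)$ satisfies $A\rho\ge0$. This is the profile of the test problem in [12, §3.5].
2. In [2], $\rho$ is a smooth bump function, and a cut-off that approximates $1$ and vanishes near $\partial\Omega$ is proposed.
3. On $\Omega=(0,1)$, let
$$z=1-\cos4\pi x,\quad h=4\pi\min(x,1-x),\quad \varphi=1-\frac{k\cos4\pi x}{k+16\pi^2},\quad \rho=\frac{h-z}{\varphi}.$$
Then $\rho\ge0$, the concave envelope of $\rho\varphi$ is $h$, and $B\varphi=kz=kD\varphi$. Hence $\lambda_*=k$.

### 1.3 Main results

Given a solution $u$, its critical cone is

$$\mathcal K^u:=\{v\in V: v\le0\text{ q.e. on }\{u=\Phi(u)\}\text{ and }\langle Au-f,v\rangle=0\}.$$

**Theorem 1.2.** *Let $\ell<\lambda_*$.*

1. *Problem (P) has exactly one solution, and $(f,\Phi_0)\mapsto(u,T)$ is globally Lipschitz from $V^*\times V$ to $V\times W$.*
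2. *For any $u_0\in H$, let $u_{j+1}$ solve the obstacle problem with load $f$ and obstacle $\Phi(u_j)$. Then $\|u_j-u\|_V=O(q^j)$ for some $q<1$ independent of $f$, $\Phi_0$ and $u_0$.*
3. *If $g$ has one-sided derivatives everywhere, then $f\mapsto(u,T)$ is Hadamard directionally differentiable from $V^*$ to $V\times W$. Its derivative in any direction $d\in V^*$ is the unique solution $(\alpha,\tau)$ of*

$$
\begin{aligned}
&\alpha\in\rho\tau+\mathcal K^u:\quad\langle A\alpha-d,\alpha-v\rangle\le0\quad\forall v\in\rho\tau+\mathcal K^u,\\
&B\tau=g'(\Phi(u)-u;\ \rho\tau-\alpha).
\end{aligned}\tag{1.2}
$$

The threshold cannot be improved for any individual $g$.

**Theorem 1.3.** *Let $\ell>\lambda_*$.*

1. *For all $(f,\Phi_0)$ in a non-empty open subset of $V^*\times V$, (P) has at least two solutions.*
2. *There are a smooth mould $\Phi_0\ge0$, a constant load $t_1>0$ and distinct solutions $u_\flat\le u_\sharp$ for this load such that, for every constant load $t>t_1$, all solutions satisfy $u\ge u_\sharp$.*

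Thus no choice of solutions for the loads $t>t_1$ converges to $u_\flat$ as $t\downarrow t_1$. The conclusion of the main theorem of [2] therefore fails at $u_\flat$ in the direction $d=1$.

**Proposition 1.4.** *Let $\ell=\lambda_*$. If $g$ is not affine with slope $-\ell$ on any interval, then (P) is uniquely solvable for all data. If $g(r)=M-\ell r$ on an interval $[0,r_0]$ with $r_0>0$, then (P) has a continuum of solutions when $\Phi_0=A^{-1}f-M\rho/k$.*

Next we decide when the threshold is infinite. A function $h\in L^1_+(\Omega)$ is called *$A$-excessive* if $s(s+A)^{-1}h\le h$ for all $s>0$, with the resolvent extended to $L^1(\Omega)$. The same definition applies to $B$. This is the usual weak form of the inequality $Ah\ge0$; see [13].

**Theorem 1.5.** *One always has $\lambda_*\ge k/\|R\rho-\rho\|_\infty\ge k/\|\rho\|_\infty$. Moreover, $\lambda_*=\infty$ if and only if there is a $B$-excessive function $\theta\ne0$ such that $\rho\theta$ is $A$-excessive. In addition:*

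1. *If $A\rho\ge0$, then $\lambda_*=\infty$ for every $k>0$.*
2. *Otherwise, $\lambda_*/k\to|\Omega|\big/\int_\Omega(R\rho-\rho)<\infty$ as $k\to0^+$.*
3. *If $\rho\le C\operatorname{dist}(\cdot,\partial\Omega)^{n+1}$, then $\lambda_*<\infty$ for every $k>0$.*

So Example 1 is well posed for all $c$, $k$ and $g$. For a bump function, however small, every sufficiently steep $g$ produces a jump on some mould. In the experiment of [2], where $k=1$ and $\ell=40/3$, the lower bound alone raises the admissible amplitude of $\rho$ from about $0.00525$ to $0.075$.

Our last result concerns the cut-offs of Example 2. Let $\chi\colon[0,\infty)\to[0,1]$ be Lipschitz and not concave, with $\chi(0)=0$ and $\chi=1$ on $[1,\infty)$. Let $\hat\chi$ be its least concave majorant and put $m:=\int_0^1(\hat\chi-\chi)>0$.

**Theorem 1.6.** *In the clamped case, let $\Omega$ be of class $C^2$ and $\rho=\chi(\operatorname{dist}(\cdot,\partial\Omega)/\epsilon)$. Then*

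$$\lambda_*=\Big(\frac{k}{m\epsilon}\Big)^{2/3}\big(1+O(\epsilon^{1/3})\big)\qquad\text{as }\epsilon\to0^+.$$

For these profiles $\|L\|\ge c\epsilon^{-1/2}$. Condition (1.1) thus allows only slopes $\ell=O(\epsilon^{1/2})$, whereas the true threshold tends to infinity.

## 2 Reduction to an equation for the temperature

**Lemma 2.1.** *Let $c\in L^\infty_+(\Omega)$. The map $(B+c)^{-1}\colon W^*\to W$ preserves order. It is compact from $H$ to $W$ and bounded from $L^3$ to $L^\infty$. If $h\in H_+\setminus\{0\}$, then $(B+c)^{-1}h\gg0$.*

*Proof.* The first two claims are standard. For $h\in H_+$, comparison gives

$$(B+\|c\|_\infty)^{-1}h\le(B+c)^{-1}h\le B^{-1}h,$$

so it suffices to treat $B^{-1}=\int_0^\infty e^{-kt}e^{t\Delta}\,dt$ for arbitrary $k>0$. The Neumann semigroup satisfies $\|e^{t\Delta}\|_{L^1\to L^\infty}\le C(1+t^{-n/2})$ [11, §2.4]. By interpolation, its $L^3\to L^\infty$ norm is at most $C(1+t^{-n/6})$, which is integrable at $0$. Finally, $e^{t\Delta}h\ge0$ converges uniformly to the mean of $h$ as $t\to\infty$, which gives the last claim. ∎

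Let $P$ be the metric projection of $V$ onto $V_+$. It is $1$-Lipschitz and positively homogeneous, and $w=Pv$ is characterised by

$$
w\ge0,\qquad A(w-v)\ge0,\qquad\langle A(w-v),w\rangle=0. \tag{2.1}
$$

**Lemma 2.2.** *The function $Pv$ is the least $w\in V_+$ with $Aw\ge Av$. Consequently $P$ is subadditive, $Pv=0$ if $Av\le0$, and $Rv=v+P(-v)$. The map $R$ is increasing and sublinear, and*

$$0\le Rv\le\|v\|_\infty,\qquad\langle ARv,Rv-v\rangle=0.$$

*Proof.* Let $w\in V_+$ satisfy $Aw\ge Av$, and put $\eta=(Pv-w)^+$. Since $0\le\eta\le Pv$, (2.1) gives $\langle A(Pv-v),\eta\rangle=0$. Hence

$$\|\eta\|_V^2=\langle A(Pv-w),\eta\rangle=\langle A(v-w),\eta\rangle\le0.$$

For the upper bound on $Rv$, take $\eta=(Rv-\|v\|_\infty)^+\le Rv-v$, so that $\|\eta\|_V^2\le\langle ARv,\eta\rangle=0$. The other claims follow from minimality and (2.1). ∎

In particular $D\tau=P(-\rho\tau)$. By (2.1), the obstacle problem with load $f$ and obstacle $y\in V$ has the solution

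$$
u=y-P(y-A^{-1}f)=A^{-1}f-R(A^{-1}f-y), \tag{2.2}
$$

which is increasing in both $f$ and $y$. Setting $\psi:=\Phi_0-A^{-1}f$ and $G(v):=g(Pv)$, we find that (P) is equivalent to

$$
BT=G(\psi+\rho T), \tag{2.3}
$$

and that the gap is $P(\psi+\rho T)$. Subadditivity of $P$ yields the basic inequality

$$
G(a)-G(b)\le\ell\,(Pb-Pa)^+\le\ell\,P(b-a)\qquad\forall a,b\in V. \tag{2.4}
$$

The solutions of (2.3) are the fixed points of

$$
F_\psi(T):=(B+\ell\rho)^{-1}\big(G(\psi+\rho T)+\ell\rho T\big)=T+(B+\ell\rho)^{-1}\big(G(\psi+\rho T)-BT\big). \tag{2.5}
$$

**Lemma 2.3.**

1. *The map $(\psi,T)\mapsto F_\psi(T)$ is Lipschitz from $V\times W$ to $W\cap L^\infty$, and it is increasing in $T$ and in $f$.*
2. *All solutions of (2.3) lie in $[0,M/k]$ and in a compact subset of $W$ independent of $\psi$.*
3. *If $T_0\in W\cap L^\infty$ and $T_0\le F_\psi(T_0)$, there is a solution $T\ge F_\psi(T_0)$. The same holds with both inequalities reversed.*
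4. *There is a least solution, and it is increasing in $f$.*

*Proof.* The Lipschitz property and item 2 follow from Lemma 2.1 and $0\le g\le M$. If $T_1\ge T_2$, then (2.4) gives

$$G(\psi+\rho T_2)-G(\psi+\rho T_1)\le\ell\rho(T_1-T_2),$$

so $F_\psi$ is increasing. If $f_1\ge f_2$, then $P(\psi_1-\psi_2)=0$, and (2.4) gives monotonicity in $f$.

For constants $C\ge M/k$ we have $F_\psi(C)\le C$ and $F_\psi(-C)\ge-C$. In item 3, the iterates $T_j=F_\psi^j(T_0)$ are therefore monotone and uniformly bounded. Since $BT_j$ is bounded in $H$ for $j\ge1$, they converge in $W$ to a fixed point. Taking $T_0=0$ gives item 4. ∎

## 3 The eigenvalue problem and its maximum principle

For $\lambda>0$, define

$$K_\lambda\tau:=\lambda(B+\lambda\rho)^{-1}R(\rho\tau)=\tau+(B+\lambda\rho)^{-1}(\lambda D\tau-B\tau).$$

This map is increasing and positively homogeneous from $W$ to $W_+\cap L^\infty$. By the resolvent identity, $\lambda\mapsto K_\lambda\tau$ is continuous into $L^\infty$. Let

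$$\Lambda:=\{\lambda>0:\ \tau\le K_\lambda\tau\text{ for some }\tau\in W\text{ with }\tau^+\ne0\}.$$

The inequality $B\tau\le\lambda D\tau$ implies $\tau\le K_\lambda\tau$. Conversely, suppose that $\tau\le\hat\tau:=K_\lambda\tau$. Then $(B+\lambda\rho)\hat\tau=\lambda R(\rho\tau)\le\lambda R(\rho\hat\tau)$, so

$$
\hat\tau\ge\tau^+,\qquad\hat\tau\in L^\infty,\qquad B\hat\tau\in H,\qquad B\hat\tau\le\lambda D\hat\tau. \tag{3.1}
$$

For the moment, let $\lambda_*$ denote $\inf\Lambda$, with $\inf\emptyset=\infty$. Item 4 below shows that this agrees with the definition in §1.1.

**Proposition 3.1.**

1. *If $0<\lambda<\lambda_*$ and $B\tau\le\lambda D\tau$, then $\tau\le0$.*
2. *If $\theta\in W$, $\theta\gg0$ and $K_\lambda\theta\le\theta$, then $\lambda\le\lambda_*$. In particular, $\lambda_*\ge k/\|D1\|_\infty\ge k/\|\rho\|_\infty$.*
3. *If $\lambda_*<\infty$, $\tau^+\neq0$, $B\tau\in H$ and $B\tau\le\lambda_*D\tau$, then $B\tau=\lambda_*D\tau$.*
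4. *A number $\lambda\in(0,\infty)$ is an eigenvalue of (E) if and only if $\lambda=\lambda_*$. Every eigenfunction is bounded and satisfies $\varphi\gg0$.*

*Proof.* (1) This follows from the definition of $\Lambda$.

(2) Suppose that $\lambda'\in\Lambda$ with $\lambda'<\lambda$, and take $\hat\tau\neq0$ as in (3.1) for $\lambda'$. Then $D\hat\tau\ne0$, since otherwise $\hat\tau\le0$. Hence

$$K_\lambda\hat\tau-\hat\tau\ge(\lambda-\lambda')(B+\lambda\rho)^{-1}D\hat\tau\gg0,$$

and so $K_\lambda\hat\tau\ge(1+\eta)\hat\tau$ for some $\eta>0$. With $s=\|\hat\tau/\theta\|_\infty\in(0,\infty)$ we obtain $(1+\eta)\hat\tau\le K_\lambda(s\theta)\le s\theta$, contradicting the definition of $s$. The choice $\theta=1$ gives the lower bound.

(3) Otherwise $K_{\lambda_*}\tau\gg\tau$ by Lemma 2.1. Then $K_\lambda\tau\ge\tau$ for some $\lambda<\lambda_*$, which is impossible.

(4) An eigenfunction satisfies $D\varphi\in L^3_+\setminus\{0\}$, so it is bounded and $\varphi\gg0$. Since $K_\lambda\varphi=\varphi$, we have $\lambda\in\Lambda$, and $\lambda\le\lambda_*$ by (2).

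Conversely, let $\lambda_*<\infty$ and choose $\lambda_j\in\Lambda$ with $\lambda_j\to\lambda_*$. By (3.1) there are $\tau_j\ge0$ with $\|\tau_j\|_H=1$ and $B\tau_j\le\lambda_jD\tau_j$. Testing with $\tau_j$ gives $\|\tau_j\|_W^2\le C\|\tau_j\|_W$. The functions $\hat\tau_j=K_{\lambda_j}\tau_j$ satisfy (3.1), and $B\hat\tau_j$ is bounded in $H$. A subsequence therefore converges in $W$ to some $\varphi\ge0$ with $\|\varphi\|_H\ge1$, $B\varphi\in H$ and $B\varphi\le\lambda_*D\varphi$. Now apply (3). ∎

The maximum principle in item 1 has a quantitative form.

**Lemma 3.2.** *Let $0<\lambda<\lambda_*$. There is a constant $C$ such that $\|\tau\|_W\le C\|h\|_H$ whenever $h\in H_+$, $B\tau\in H$ and*

$$B\tau\le\lambda D\tau+h,\qquad B(-\tau)\le\lambda D(-\tau)+h.$$

*Furthermore, there exists $\theta_\lambda\in W\cap L^\infty$ with $\theta_\lambda\ge1/k$ and $B\theta_\lambda=\lambda D\theta_\lambda+1$.*

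*Proof.* If the estimate fails, homogeneity gives admissible pairs with $\|\tau_j\|_W=1$ and $h_j\to0$ in $H$. The two inequalities bound $B\tau_j$ in $H$, so a subsequence converges in $W$ to some $\tau\neq0$. Proposition 3.1(1) applies to both $\tau$ and $-\tau$, a contradiction.

The map $\theta\mapsto B^{-1}(\lambda D\theta+1)$ is continuous and compact on $W$. For $s\in[0,1]$, every solution of $B\theta=s(\lambda D\theta+1)$ satisfies the two inequalities with $h=1$. Schaefer's theorem yields $\theta_\lambda$, and Lemma 2.1 gives its bounds. ∎

To locate $\lambda_*$, it is often enough to solve one linear equation.

**Lemma 3.3.** *Let $\lambda>0$ and let $\zeta\in W$ solve*

$$
(B+\lambda\rho)\zeta=\lambda D1-k. \tag{3.2}
$$

*If $\zeta\le0$, then $\lambda\le\lambda_*$. If $\langle AR\rho,\rho\zeta^-\rangle=0$, then $\lambda\ge\lambda_*$.*

*Proof.* We have $\sigma:=1+\zeta=K_\lambda1\gg0$. The first claim is Proposition 3.1(2) with $\theta=1$.

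For the second, let $\eta=(R\rho-R(\rho\sigma))^+$. Since $R(\rho\sigma)\ge\rho-\rho\zeta^-$, we have $0\le\eta\le D1+\rho\zeta^-$, whence $\langle AR\rho,\eta\rangle=0$. Thus $\|\eta\|_V^2=-\langle AR(\rho\sigma),\eta\rangle\le0$. This shows $R(\rho\sigma)\ge R\rho$, so $K_\lambda\sigma\ge K_\lambda1=\sigma$ and $\lambda\in\Lambda$. ∎

## 4 Uniqueness and differentiability up to the threshold

### 4.1 Proof of Theorem 1.2

**(1) Lipschitz continuity.** Existence was shown in Lemma 2.3. Let $T_i$ solve (2.3) with data $\psi_i$, and put $\tau=T_1-T_2$. By (2.4) and subadditivity,

$$B\tau\le\ell P(\psi_2-\psi_1-\rho\tau)\le\ell D\tau+\ell P(\psi_2-\psi_1).$$

The same holds with the indices exchanged. Lemma 3.2, with $h=\ell P(\psi_2-\psi_1)+\ell P(\psi_1-\psi_2)$, gives $\|\tau\|_W\le C\|\psi_1-\psi_2\|_V$. The estimate for $u$ follows from (2.2).

**(2) Convergence of the iterates.** Let $\theta=\theta_\ell$ be as in Lemma 3.2 and put $h=R(\rho\theta)\in L^\infty$. Choose $q\in(0,1)$ with $q\ge(1-q)\ell\|h\|_\infty$. Then

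$$
qB\theta=q\ell(h-\rho\theta)+q\ \ge\ \ell(h-q\rho\theta)\ \ge\ 0. \tag{4.1}
$$

Put $e_j=T(u_j)-T$, so that $|e_0|\le M/k\le M\theta$. Suppose that $|e_j|\le s\theta$. Since $R$ is increasing and sublinear, (2.2) gives $|u_{j+1}-u|\le sh$. Consequently

$$\pm Be_{j+1}\le\ell\,(sh\mp\rho e_{j+1})^+.$$

On the set $\{\pm e_{j+1}>qs\theta\}$, the right hand side is at most $qsB\theta$ by (4.1). Testing with $(\pm e_{j+1}-qs\theta)^+$ shows that $|e_{j+1}|\le qs\theta$.

By induction, $e_j$, $u_j-u$ and $Be_j$ are $O(q^j)$ in $L^\infty$. Hence $\|e_j\|_W=O(q^j)$, and (2.2) gives the claim.

**(3) The derivative.** Let $v=\psi+\rho T$. By Mignot's theorem [17, Theorem 3.3], $P$ is directionally differentiable at $v$, and $P'(v;\cdot)$ is the metric projection onto $-\mathcal K^u$. By dominated convergence, $g$ is directionally differentiable as a map on $H$. Both maps are Lipschitz, so $G\colon V\to H$ is Hadamard directionally differentiable with $G'(v;a)=g'(Pv;P'(v;a))$.

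Let $\tau_t$ be the difference quotient of the temperature along $f+td$. By part (1), $\tau_t$ is bounded in $W$, and

$$B\tau_t=\frac{G\big(v+t(\rho\tau_t-A^{-1}d)\big)-G(v)}{t}$$

is bounded in $H$. So $\{\tau_t\}$ is relatively compact in $W$, and every limit point as $t\to0^+$ solves

$$
B\tau=G'(v;\rho\tau-A^{-1}d). \tag{4.2}
$$

Passing to the limit in (2.4) gives $G'(v;a)-G'(v;b)\le\ell P(b-a)$. The difference $\sigma$ of two solutions of (4.2), taken in either order, thus satisfies $B\sigma\le\ell D\sigma$. By Proposition 3.1(1), the solution is unique and the whole family $\tau_t$ converges.

By (2.2), the difference quotients of $u$ converge to $\alpha=\rho\tau-P'(v;\rho\tau-A^{-1}d)$. This identity is equivalent to the first line of (1.2), and (4.2) then becomes the second line. Lipschitz continuity upgrades directional to Hadamard differentiability. ∎

### 4.2 Proof of Proposition 1.4

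Suppose that $T_1\neq T_2$ are solutions with gaps $w_1,w_2$, labelled so that $\tau=T_1-T_2$ has $\tau^+\ne0$. By (2.4),

$$B\tau=g(w_1)-g(w_2)\le\ell(w_2-w_1)^+\le\lambda_*D\tau.$$

Proposition 3.1(3) forces equality throughout. Since $B\tau\neq0$, there is a point $x$ with $w_1(x)<w_2(x)$ and $g(w_1(x))-g(w_2(x))=\ell(w_2(x)-w_1(x))$. So $g$ is affine with slope $-\ell$ on $[w_1(x),w_2(x)]$.

For the second claim, let $\varphi$ be an eigenfunction and $T=M/k-s\varphi$ with $0\le s\le r_0/\|D\varphi\|_\infty$. Then $P(\psi+\rho T)=sD\varphi$ and $BT=M-s\lambda_*D\varphi=g(sD\varphi)$, so (2.3) holds. ∎

**Remark 4.1.** Take Example 3 with $k=1$, the prototype law $g(r)=\min(1,(1-r)^+)$ of [2], and $\Phi_0=A^{-1}f-\rho$, which is non-negative for large constant $f$. Then

$$u=A^{-1}f-sh,\qquad T=1-s\varphi,\qquad 0\le s\le\tfrac12,$$

is a continuum of solutions of (P) in closed form.

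## 5 Multiple solutions and jumps above the threshold

*Proof of Theorem 1.3.* We construct a strict supersolution lying below a strict subsolution, and then increase the load.

**Step 1: an unstable solution.** Since $\ell>\lambda_*$, there is a point $r>0$ at which $g$ is differentiable with $g'(r)<-\lambda_*$. Let $\varphi$ be an eigenfunction, and set

$$z=D\varphi,\qquad \mu=A(z+\rho\varphi).$$

By Lemma 2.2, $z$ is bounded, $\mu\ge0$ and $\langle\mu,z\rangle=0$. For $j\in\mathbb N$, put

$$w_j=\min(jz,r),\qquad T_j=B^{-1}g(w_j),\qquad\psi_j=w_j-\rho T_j.$$

As $Pw_j=w_j$, the function $T_j$ solves (2.3) for $\psi_j$. From $0\le w_j\le jz$ we get $\langle\mu,w_j\rangle=0$. Hence (2.1) gives the exact formula

$$P(w_j-\rho\varphi/j)=w_j+z/j.$$

Inserting this into (2.5), we find

$$
F_{\psi_j}(T_j-\varphi/j)-(T_j-\varphi/j)=\tfrac1j(B+\ell\rho)^{-1}p_j,
$$

where $p_j:=j\big(g(w_j+z/j)-g(w_j)\big)+\lambda_*z$.

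Where $z>0$, we have $w_j=r$ for large $j$. Where $z=0$, we have $p_j=0$. Since $|p_j|\le(\ell+\lambda_*)z$, it follows that $p_j\to(g'(r)+\lambda_*)z$ in $L^3$. By Lemma 2.1, $(B+\ell\rho)^{-1}p_j\ll0$ for large $j$.

Fix such a $j$ for which $\{w_j=r\}$ also has positive measure, and write

$$T^a:=T_j-\varphi/j\ \ll\ T^b:=T_j.$$

**Step 2: two solutions.** Let $\psi=\psi_j-\eta w_j$ with $0<\eta<1$. Then

$$F_\psi(T^b)-T^b=(B+\ell\rho)^{-1}\big(g((1-\eta)w_j)-g(w_j)\big)\gg0,$$

because $g$ is non-increasing and $g((1-\eta)r)>g(r)$. For small $\eta$ we still have $F_\psi(T^a)\ll T^a$. By Lemma 2.3(1), the set

$$\mathcal U:=\{\psi\in V:\ F_\psi(T^a)\ll T^a\ \text{ and }\ F_\psi(T^b)\gg T^b\}$$

is therefore open and non-empty. For $\psi\in\mathcal U$, Lemma 2.3(3) provides one solution $\ll T^a$ and another $\gg T^b$. This proves part 1, and it also shows that $T^b\ll M/k$.

**Step 3: a smooth mould and a constant load.** Let $\mathcal D=C_c^\infty(\Omega)$ in the clamped case and $\mathcal D=C^\infty(\overline\Omega)$ otherwise. The function $e=A^{-1}1$ is continuous and positive in $\Omega$, and $e=1$ in the second case. Choose $\psi\in\mathcal U\cap\mathcal D$ and then $t_0>0$ with $\psi+t_0e\ge0$. Non-negative functions in $\mathcal D$ are dense in $V_+$, so there is $0\le\Phi_0\in\mathcal D$ with $\Phi_0-t_0e\in\mathcal U$.

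**Step 4: the jump.** Let $T_t$ be the least solution for this mould and the constant load $t$, and let $w_t$ be its gap. By (2.1),

$$\|w_t\|_V^2+t\int_\Omega w_t=\langle A(\Phi_0+\rho T_t),w_t\rangle\le C\|w_t\|_V.$$

Thus $w_t\to0$ in $L^1$ as $t\to\infty$. Then $g(w_t)\to M$ in $L^3$, and $T_t\to M/k$ uniformly. On the other hand, $T_t\ll T^a$ for $t$ near $t_0$. Hence

$$t_1:=\inf\{t\ge t_0:\ T_t\ge T^b\}\in(t_0,\infty).$$

For $t>t_1$, monotonicity gives

$$T_t=F_{\Phi_0-te}(T_t)\ge F_{\Phi_0-t_0e}(T^b)\ge T^b+c$$

with $c>0$ independent of $t$.

By monotonicity and Lemma 2.3(2), the limits $T_\flat=\lim_{t\uparrow t_1}T_t$ and $T_\sharp=\lim_{t\downarrow t_1}T_t$ exist in $W$. By Lemma 2.3(1), they are also limits in $L^\infty$ and are solutions for the load $t_1$. We have $T_\flat\le T_\sharp$ and $T_\sharp\ge T^b+c$. If the two were equal, then $T_t\ge T^b$ would hold for some $t\in(t_0,t_1)$, contrary to the definition of $t_1$.

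The corresponding membranes satisfy $u_\flat\le u_\sharp$ by (2.2), and they are distinct because the membrane determines the temperature. Every solution for a load $t>t_1$ has $T\ge T_t\ge T_\sharp$, and so $u\ge u_\sharp$ by (2.2). ∎

## 6 Characterisation of unconditional uniqueness

If $h\in V$ and $Ah\ge0$, then $(s+A)h\ge sh$, so $h$ is $A$-excessive. The same is true for $B$ and $W$. The excessive functions form a closed convex cone in $L^1$, which is stable under minima. We also need the following standard fact from potential theory (cf. [13, §2.3]).

**Lemma 6.1.** *If $h$ is $A$-excessive, $v\in V$ and $v\le h$, then $Rv\le h$.*

*Proof.* The function $p=\min(h,Rv)\in H$ is excessive. So $p_s=s(s+A)^{-1}p$ satisfies $p_s\le p\le Rv$ and $Ap_s=s(p-p_s)\ge0$. It follows that $\|p_s\|_V^2\le\langle Ap_s,Rv\rangle$, and $p_s$ is bounded in $V$. Since $p_s\to p$ in $H$ as $s\to\infty$, we get $p\in V$ and $Ap\ge0$. As $p\ge v$, minimality gives $p\ge Rv$. ∎

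*Proof of Theorem 1.5.* The lower bound is contained in Proposition 3.1(2).

**Sufficiency of a common supersolution.** Let $\theta$ be as in the statement. Then $\theta\ge(1+B)^{-1}\min(\theta,1)\gg0$. Suppose that (E) has an eigenfunction $\varphi$, scaled so that $\|\varphi/\theta\|_\infty=1$, and put $\sigma=\theta-\varphi\ge0$.

Lemma 6.1 gives $R(\rho\varphi)\le\rho\theta$, so $0\le B\varphi\le\lambda_*\rho\sigma$. In particular $\sigma\ne0$. With $s=1+\lambda_*\|\rho\|_\infty$,

$$\sigma\ge(s+B)^{-1}(s\theta-s\varphi-B\varphi)\ge(s+B)^{-1}\min(\sigma,1)\gg0.$$

As $\varphi$ is bounded, $\theta\ge(1+\eta)\varphi$ for some $\eta>0$. This contradicts the scaling.

**Necessity.** Let $\lambda_*=\infty$. Normalising the functions of Lemma 3.2, we obtain $\theta_j\ge0$ with

$$\int_\Omega\theta_j=1,\qquad B\theta_j\in H,\qquad B\theta_j\ge jD\theta_j\ge0 .$$

Testing with $1$ gives $\|B\theta_j\|_{L^1}=k$ and $\|D\theta_j\|_{L^1}\le k/j$. By Lemma 2.1 and duality, $B^{-1}$ is bounded from $L^1$ to $L^{3/2}$. So a subsequence converges weakly in $L^{3/2}$ to some $\theta$ with $\int_\Omega\theta=1$. Along it,

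$$R(\rho\theta_j)=\rho\theta_j+D\theta_j\rightharpoonup\rho\theta\quad\text{in }L^1.$$

Both cones of excessive functions are weakly closed, so $\theta$ is $B$-excessive and $\rho\theta$ is $A$-excessive.

**Item 1.** Take $\theta=1$.

**Item 2.** Here $D1=R\rho-\rho\ne0$. Fix $a>0$ and let $\zeta$ solve (3.2) with $\lambda=ak$. By comparison, $|\zeta|\le\|aD1-1\|_\infty$. Therefore

$$-\Delta\zeta=k\big(aD1-1-(1+a\rho)\zeta\big)$$

is $O(k)$ in $L^\infty$. By Poincaré's inequality and Lemma 2.1 for the operator $1-\Delta$, the function $\zeta$ differs from its mean by $O(k)$ in $L^\infty$. Integrating the equation gives

$$\int_\Omega(1+a\rho)\zeta=a\int_\Omega D1-|\Omega|.$$

If the right hand side is non-zero, then $\zeta$ has its sign throughout $\Omega$ for small $k$. Lemma 3.3 gives the limit.

**Item 3.** Suppose that a common supersolution $\theta$ exists. The function $p=(1+A)^{-1}\min(\rho\theta,1)$ is non-zero, with $0\le p\le\rho\theta$ and $(2-\Delta)p\ge0$. By the strong maximum principle, it is positive in $\Omega$.

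Take a ball $U\subset\Omega$ whose boundary touches $\partial\Omega$ at a point $x_0$. Hopf's barrier gives $p\ge c\operatorname{dist}(\cdot,\partial U)$ in $U$. On a small cone in $U$ with vertex $x_0$, we therefore have

$$c'|x-x_0|\le\rho\theta\le C|x-x_0|^{n+1}\theta\quad\text{a.e.}$$

This contradicts $\theta\in L^1(\Omega)$. ∎

## 7 Application to boundary cut-offs

*Proof of Theorem 1.6.* We compute the solution of (3.2) to leading order. Let $\delta\in C^2(\overline\Omega)$ be positive in $\Omega$ and equal to $\operatorname{dist}(\cdot,\partial\Omega)$ near $\partial\Omega$. Put $\gamma=\hat\chi-\chi$ and $\Sigma=\{\delta<\epsilon\}$. Throughout, $\epsilon$ is small, so that $\rho=\chi(\delta/\epsilon)$ and $|\nabla\delta|=1$ on $\Sigma$. Since $\rho\le R\rho\le1$, we have $R\rho=1$ outside $\Sigma$.

**Step 1: the superharmonic majorant.** Approximating $\hat\chi$ by smooth concave functions shows that

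$$A\big(\hat\chi(\delta/\epsilon)\big)=\mu+E,\qquad \mu\in V^*_+,\qquad E:=-\epsilon^{-1}\hat\chi'(\delta/\epsilon)\Delta\delta.$$

Let $z=\gamma(\delta/\epsilon)$. Since $\hat\chi$ is locally affine on $\{\gamma>0\}$, the distribution $\mu$ vanishes on the open set $\{z>0\}$. Testing with $(z-s)^+$ and letting $s\to0^+$ gives $\langle\mu,z\rangle=0$. Thus $z=P(A^{-1}E-\rho)$ by (2.1), and Lemma 2.2 yields $|z-D1|\le A^{-1}|E|$.

Now $|E|\le C\epsilon^{-1}\mathbf 1_\Sigma$. The function $b=\epsilon^2-((\epsilon-\delta)^+)^2\in V$ satisfies $-\Delta b\ge\mathbf 1_\Sigma$, so $A^{-1}\mathbf 1_\Sigma\le\epsilon^2$. Hence

$$
D1=\gamma(\delta/\epsilon)+O(\epsilon)\quad\text{in }L^\infty. \tag{7.1}
$$

**Step 2: an approximate solution.** For $a\in[\frac12,2]$, let $\lambda=(ak/(m\epsilon))^{2/3}$. Both $\lambda\epsilon$ and $\lambda^{-1/2}$ are of order $\epsilon^{1/3}$, and all estimates below are uniform in $a$.

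The function $\Gamma(s)=\int_s^\infty(t-s)\gamma(t)\,dt$ vanishes for $s\ge1$ and satisfies $\Gamma''=\gamma$ and $\Gamma'(0)=-m$. Define

$$\zeta_0=\frac k\lambda\big(ae^{-\sqrt\lambda\,\delta}-1\big)-\lambda\epsilon^2\,\Gamma(\delta/\epsilon).$$

Its inward normal derivative is $-ak\lambda^{-1/2}+\lambda\epsilon m$, which vanishes by the choice of $\lambda$. The exponential is exponentially small wherever $|\nabla\delta|\ne1$, so direct calculation gives

$$
\begin{aligned}
-\Delta\zeta_0&=\lambda\gamma(\delta/\epsilon)-ak\,e^{-\sqrt\lambda\,\delta}+O(\epsilon^{1/3}),\\
(k+\lambda\rho)\zeta_0&=ak\,e^{-\sqrt\lambda\,\delta}-k+O(\mathbf 1_\Sigma+\epsilon^{1/3}).
\end{aligned}
$$

Adding these and using (7.1), we see that the solution $\zeta$ of (3.2) satisfies

$$
|(B+\lambda\rho)(\zeta-\zeta_0)|\le C(\mathbf 1_\Sigma+\epsilon^{1/3}). \tag{7.2}
$$

**Step 3: the error.** With $N=2+\max\delta$, let

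$$\beta=\epsilon(N-\delta)-\tfrac12\big((\epsilon-\delta)^+\big)^2.$$

Then $\epsilon\le\beta\le N\epsilon$, $\partial_\nu\beta=0$ and $-\Delta\beta=\mathbf 1_\Sigma+O(\epsilon)$. Since $\rho=1$ outside $\Sigma$,

$$(B+\lambda\rho)\beta\ge\mathbf 1_\Sigma+\lambda\epsilon\,\mathbf 1_{\Omega\setminus\Sigma}-C\epsilon\ge c(\mathbf 1_\Sigma+\epsilon^{1/3}).$$

Comparison with (7.2) gives $|\zeta-\zeta_0|\le C\epsilon$. Consequently

$$
\frac\lambda k\,\zeta=ae^{-\sqrt\lambda\,\delta}-1+O(\epsilon^{1/3})\quad\text{in }L^\infty. \tag{7.3}
$$

**Step 4: conclusion.** Let $C_0$ be a large constant. For $a=1-C_0\epsilon^{1/3}$, (7.3) gives $\zeta\le0$, so $\lambda\le\lambda_*$ by Lemma 3.3.

For $a=1+C_0\epsilon^{1/3}$, it gives $\zeta\ge0$ on $\Sigma$, because $\sqrt\lambda\,\epsilon=O(\epsilon^{2/3})$. Then $\rho\zeta^-$ vanishes on $\Sigma$, while $\nabla R\rho=0$ a.e. outside $\Sigma$. Thus $\langle AR\rho,\rho\zeta^-\rangle=0$, and Lemma 3.3 gives $\lambda\ge\lambda_*$. ∎

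## 8 Further work

One borderline case is not decided here: $\ell=\lambda_*$, with $g$ affine of slope $-\ell$ on some interval but on none that starts at zero. We also do not know whether the constant in Theorem 1.6 persists on domains with corners. Finally, the heat equation in (P) is obtained in [2] by flattening the Laplace–Beltrami operator of the deformed mould. It would be interesting to know whether a threshold survives when the curvature terms are kept.

## References

[1] A. Alphonse, C. Christof, M. Hintermüller and I. P. A. Papadopoulos. A globalized inexact semismooth Newton method for nonsmooth fixed-point equations involving variational inequalities. arXiv:2409.19637.

[2] A. Alphonse, M. Hintermüller and C. N. Rautenberg. Directional differentiability for elliptic quasi-variational inequalities of obstacle type. *Calc. Var. Partial Differential Equations* 58, 2019. arXiv:1802.03564.

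[3] A. Alphonse, M. Hintermüller and C. N. Rautenberg. Optimal control and directional differentiability for elliptic quasi-variational inequalities. arXiv:2008.13586.

[4] A. Alphonse, M. Hintermüller, C. N. Rautenberg and G. Wachsmuth. Minimal and maximal solution maps of elliptic QVIs of obstacle type: Lipschitz stability, differentiability and optimal control. arXiv:2312.13879.

[5] A. Alphonse, C. N. Rautenberg and J. F. Rodrigues. Analysis of a quasi-variational contact problem arising in thermoelasticity. arXiv:2008.00890.

[6] H. Amann. Fixed point equations and nonlinear eigenvalue problems in ordered Banach spaces. *SIAM Rev.* 18:620–709, 1976.

[7] J. R. Barber, J. Dundurs and M. Comninou. Stability considerations in thermoelastic contact. *J. Appl. Mech.* 47:871–874, 1980.

[8] A. Bensoussan and J.-L. Lions. *Impulse Control and Quasi-Variational Inequalities*. Gauthier-Villars, 1984.

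[9] H. Berestycki, L. Nirenberg and S. R. S. Varadhan. The principal eigenvalue and maximum principle for second-order elliptic operators in general domains. *Comm. Pure Appl. Math.* 47:47–92, 1994.

[10] C. Christof and G. Wachsmuth. Lipschitz stability and Hadamard directional differentiability for elliptic and parabolic obstacle-type quasi-variational inequalities. arXiv:2105.05895.

[11] E. B. Davies. *Heat Kernels and Spectral Theory*. Cambridge University Press, 1989.

[12] J. S. Dokken, P. E. Farrell, B. Keith, I. P. A. Papadopoulos and T. M. Surowiec. The latent variable proximal point algorithm for variational problems with inequality constraints. arXiv:2503.05672.

[13] M. Fukushima, Y. Oshima and M. Takeda. *Dirichlet Forms and Symmetric Markov Processes*. De Gruyter, 2nd edition, 2011.

[14] T. Laetsch. A uniqueness theorem for elliptic quasi-variational inequalities. *J. Funct. Anal.* 18:286–287, 1975.

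[15] P.-L. Lions. Bifurcation and optimal stochastic control. *Nonlinear Anal.* 7:177–207, 1983.

[16] O. Mason and R. Shorten. On linear copositive Lyapunov functions and the stability of switched positive linear systems. *IEEE Trans. Automat. Control* 52:1346–1349, 2007.

[17] F. Mignot. Contrôle dans les inéquations variationelles elliptiques. *J. Funct. Anal.* 22:130–185, 1976.

[18] A. Quaas and B. Sirakov. Principal eigenvalues and the Dirichlet problem for fully nonlinear elliptic operators. *Adv. Math.* 218:105–135, 2008.

[19] G. Sweers. Strong positivity in $C(\overline\Omega)$ for elliptic systems. *Math. Z.* 209:251–271, 1992.

[20] G. Wachsmuth. Elliptic quasi-variational inequalities under a smallness assumption: uniqueness, differential stability and optimal control. *Calc. Var. Partial Differential Equations* 59, 2020. arXiv:1909.02934.
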